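# UNIFORMLY RELIABLE CLASSIFICATION CAN REQUIRE EXPONENTIALLY MANY EXAMPLES IN THE VC-DIMENSION

Claude

*Autonomous unpublished manuscript*

An averaged classifier over a finite class can use abstention to confine its mistakes. With high probability, every prediction that it makes, on every instance, agrees with one rule that depends only on the distribution. We determine the worst-case cost of this guarantee for classes of VC-dimension $d$, when the accuracy and confidence parameters are small constants. If the distribution of the instances is known, polynomially many examples suffice. If it is unknown, $2^{O(d)}$ examples suffice, and for some classes every algorithm needs $2^{\Omega(d)}$, even without noise. The lower bound follows from a stronger fact. For these classes, a test example can be coupled with the training set, without changing the distribution of either, so that it looks like an independent example with the opposite label. An algorithm that is almost always right on independent examples is then almost always wrong on the coupled one, and almost never abstains on it.

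**1. Introduction.** A classifier that may answer "I do not know" can warn its user about the instances on which it has overfit. Freund, Mansour and Schapire [11] proved that averaging produces such warnings. Their algorithm weights each hypothesis in a finite class $\mathcal H$ exponentially in its training error. It computes a log ratio $\hat\ell(x)$ of the weights of the two labels and abstains when this ratio is small. They showed that on a fresh random instance it rarely contradicts $\operatorname{sign}\ell(x)$, where $\ell$ is the same ratio computed from the true errors.

For finite classes more is true. The difference $|\hat\ell(x)-\ell(x)|$ is at most twice the largest gap between a training error and a true error. So with $m$ examples and a threshold of order $\sqrt{\ln(|\mathcal H|/\delta)/m}$, the algorithm contradicts $\operatorname{sign}\ell$ *nowhere*, with probability $1-\delta$. We call this property *uniform reliability*. It places all the mistakes in a region that is fixed before the data are drawn. It implies that two independently trained classifiers never give opposite answers, and it remains valid when the test instance is chosen after the training set has been seen.

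What does uniform reliability cost when we know only that $\mathcal H$ has VC-dimension $d$? If the distribution of the instances is known, one can average over a net for $\mathcal H$, as proposed in Section 9 of [11], and the cost is polynomial in $d$. That section asks for an averaging algorithm that does nearly as well when the distribution must be learned from the sample.

We show that, for uniform reliability, no such algorithm exists, whether or not it averages. In the worst case the number of examples required is $2^{\Theta(d)}$. The upper bound is short, and only its unlabeled sample is exponentially large.

Our main result is the lower bound. For every $m$ we construct a class of VC-dimension $O(\ln m)$ on a finite domain, together with a family of noise-free distributions. For each distribution $D$ we give a joint law for a training set $S\sim D^m$ and a test example $(x,y)\sim D$. When $D$ is drawn from the family, the triple $(S,x,-y)$ is statistically almost identical to a training set followed by an *independent* test example. This is more than saying that $y$ is hard to predict. An algorithm can abstain on a label that it recognizes as unpredictable. Here everything it sees indicates an ordinary instance whose label is $-y$.

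Several related notions of reliability have been studied. An algorithm that may never err [20, 10] must abstain wherever two consistent hypotheses disagree, and this can be almost everywhere even when $d=1$. Replicability [15] asks two runs to return the same classifier, which is impossible for thresholds on an infinite line [4]. Its pointwise version concerns one fixed instance, and has polynomial cost for every VC class [14, 22]. Uniform reliability covers all instances at once and is still possible for every VC class. Goldwasser, Kalai, Kalai and Montasser [12] handle adversarial test instances by abstaining. They bound the fraction of mistakes in a large test set shown to the learner, which gives no guarantee for a single instance.

The exponential in our upper bound comes from the dual VC-dimension, used as in the compression scheme of Moran and Yehudayoff [18]. That dependence was recently removed for sample compression [5] and for adversarially robust learning [17]. Hanneke and Shaeiri [13] showed that exponential size is necessary for *proper* compression. Our lower bound places no restriction on the classifier that is returned.

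The construction uses Otto's finite groups without short coset cycles [19]. Complexes of cosets were used earlier in learning theory, for multiclass problems, by Brukhim, Carmon, Dinur, Moran and Yehudayoff [3]. The main new step here is a way to extend the labels of each distribution to the whole domain while keeping the VC-dimension small.

Sections 2 and 3 describe and analyze the averaging algorithm. Section 4 states the lower bound and derives its consequences. Section 5 builds the distributions, and Section 6 builds the class. We finish with a discussion and some open problems.

**2. The algorithm.** Let $X$ be countable, and let $\mathcal H$ be a class of maps from $X$ to $\{-1,+1\}$ of VC-dimension $d\ge1$. The dual dimension $d^*$ is the VC-dimension of the class of maps $h\mapsto h(x)$, $x\in X$. It satisfies $d^*<2^{d+1}$ [1].

For a distribution $D$ on $X\times\{-1,+1\}$, let $\varepsilon(h)$ be the true error of $h$, and let $\hat\varepsilon(h)$ be its error on a sample of $m$ labeled examples. Put $\varepsilon^*=\inf_h\varepsilon(h)$. We call $D$ *noise-free* if some $h\in\mathcal H$ has $\varepsilon(h)=0$. The letters $C$ and $c$ denote positive universal constants.

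A learning algorithm, possibly randomized, returns a rule $\hat p:X\to\{-1,0,+1\}$, where $0$ means abstention. It is *$\delta$-uniformly reliable* for $D$ if there is a function $\rho_D:X\to\{-1,+1\}$ such that

$$\Pr[\exists x\in X:\ \hat p(x)=-\rho_D(x)]\le\delta .$$

Our algorithm applies exponential weights to nets built from unlabeled data. Such nets are also used in private and stable learning [2, 7]. For a sequence $U$ of $r$ instances, let $\mathcal H_U$ contain one hypothesis for each labeling of $U$ that $\mathcal H$ realizes, chosen by a fixed rule. For $\eta>0$ define

$$\hat f_U(x)=\frac{\sum_{h\in\mathcal H_U}h(x)e^{-\eta\hat\varepsilon(h)}}{\sum_{h\in\mathcal H_U}e^{-\eta\hat\varepsilon(h)}} .$$

This equals $\tanh(\eta\hat\ell(x)/2)$ for the log ratio of [11] over $\mathcal H_U$.

The algorithm draws $B$ independent blocks $U_1,\dots,U_B$ of $r$ unlabeled instances each, and lets $\hat f$ be the average of the $\hat f_{U_b}$. It predicts $\operatorname{sign}\hat f(x)$ if $|\hat f(x)|>\Delta$ and abstains otherwise. The *informed* algorithm knows the distribution of the instances and uses $\hat f=\mathrm E_U[\hat f_U]$ instead.

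**3. Analysis of the algorithm.** Define $f_U$ like $\hat f_U$, with true errors in place of training errors, and let $f=\mathrm E_U[f_U]$. The function $f$ does not depend on the data.

THEOREM 1. *Let $\alpha,\delta\in(0,1)$ and $0<\Delta\le1/4$. Set*

$$r=\lceil Cd/\alpha^2\rceil,\qquad \eta=\frac{4d}{\alpha}\ln\frac{er}{d},\qquad m\ge \frac{C\eta^2(d+\ln(4/\delta))}{\Delta^2}.$$

*Then the following hold for every $D$.*

(a) $\Pr_{(x,y)\sim D}[yf(x)\le2\Delta]\le(2\varepsilon^*+\alpha)/(1-2\Delta)$.

(b) *If $B\ge C\ln(4/\delta)/\Delta^2$, then for each fixed $x$ we have $|\hat f(x)-f(x)|\le\Delta$ with probability at least $1-\delta$.*

(c) *If $B\ge C(d^*+\ln(4/\delta))/\Delta^2$, or if the algorithm is informed, then $\sup_x|\hat f(x)-f(x)|\le\Delta$ with probability at least $1-\delta$.*

On the event in (c), every nonzero prediction equals $\operatorname{sign}f(x)$, so the algorithm is $\delta$-uniformly reliable. On the same event, all of its mistakes and abstentions lie in the fixed set measured in (a).

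PROOF. We use the VC inequality: for a class of binary functions of dimension at most $v$, where $v\ge1$, the expected largest deviation of an average of $k$ independent draws from its mean is at most $C\sqrt{v/k}$ [21, 8].

Fix $h^*\in\mathcal H$. Some member of $\mathcal H_U$ agrees with $h^*$ on $U$. The VC inequality for the sets $\{h\ne h^*\}$ therefore gives $\mathrm E\min_{h\in\mathcal H_U}\varepsilon(h)\le\varepsilon(h^*)+\alpha/4$.

Under weights proportional to $e^{-\eta\varepsilon(h)}$, the mean error exceeds the minimum by at most $\ln|\mathcal H_U|/\eta$. By Sauer's lemma this is at most $\alpha/4$. Hence $\mathrm E[1-yf(x)]\le2\varepsilon^*+\alpha$, and Markov's inequality gives (a).

By the VC inequality and McDiarmid's inequality [16], with probability at least $1-\delta/2$ we have $\sup_h|\hat\varepsilon(h)-\varepsilon(h)|\le\Delta/(2\eta)$. Move the errors linearly from $\varepsilon$ to $\hat\varepsilon$. The derivative of the weighted mean of $h(x)$ is $-\eta$ times the weighted covariance of $h(x)$ and $\hat\varepsilon(h)-\varepsilon(h)$. Thus, on this event, $|\hat f_U(x)-f_U(x)|\le\Delta/2$ for all $U$ and $x$. This settles the informed case.

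It remains to bound $|B^{-1}\sum_bf_{U_b}(x)-f(x)|$ by $\Delta/2$. For fixed $x$, Hoeffding's inequality does so, which proves (b).

For (c), draw $h_b$ from the weights that define $f_{U_b}$. The $h_b$ are independent and identically distributed, with mean $f$. Jensen's inequality and the VC inequality for the dual class give

$$\mathrm E\sup_x\Big|\frac1B\sum_bf_{U_b}(x)-f(x)\Big|\le \mathrm E\sup_x\Big|\frac1B\sum_bh_b(x)-f(x)\Big|\le C\sqrt{\frac{d^*+1}{B}} .$$

Changing one block changes the first supremum by at most $2/B$, so McDiarmid's inequality completes the proof. □

**4. The lower bound.** The only quantity in Theorem 1 that can be exponential in $d$ is the number of blocks in part (c). Our main theorem shows that no algorithm can avoid it.

THEOREM 2. *For every $m\ge2$ there are a finite set $X$, a class $\mathcal H$ on $X$ of VC-dimension at most $C\ln m$, and a finite family $(D_g)_{g\in G}$ of noise-free distributions with the following property. For each $g$ there is a joint law $Q_g$ of a training set $S$ and an example $(x,y)$ such that:*

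(a) *under $Q_g$, the law of $S$ is exactly $D_g^m$ and the law of $(x,y)$ is exactly $D_g$;*

(b) *when $g$ is uniform on $G$, the law of $(S,x,-y)$ under $Q_g$ is within total variation distance $1/m$ of the law of $(S,x,y)$ under $D_g^{m+1}$.*

The laws $Q_g$ do not depend on any learning algorithm.

COROLLARY 1. *Let $\mathcal H$ be the class in Theorem 2. Suppose that an algorithm draws at most $m$ examples, labeled or unlabeled. Suppose also that, for every noise-free distribution, it predicts the correct label of an independent test instance with probability at least $1-\epsilon$. Then there is a $g$ for which the following hold.*

(a) *Under $Q_g$, we have $\hat p(x)=-y$ with probability at least $1-\epsilon-1/m$.*

(b) *For any fixed set of instances of $D_g$-probability $\beta$, the probability that it contains all of the algorithm's mistakes is at most $\epsilon+\beta+1/m$.*

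(c) *Two runs on independent samples from $D_g$ give opposite nonzero predictions on some instance with probability at least $1-2\epsilon-1/m$, even if they share their internal randomness.*

(d) *If the algorithm is $\delta$-uniformly reliable for $D_g$, then $\epsilon+\delta\ge\frac12-\frac1{2m}$.*

PROOF. We may give the algorithm exactly $m$ labeled examples. By Theorem 2(b), the average over $g$ of $Q_g[\hat p(x)=-y]$ is at least $1-\epsilon-1/m$. Choose a $g$ that achieves the average. This proves (a).

If $\hat p(x)=-y$, then either $x$ lies in the set in (b) or some mistake lies outside that set. The first event has probability $\beta$ by Theorem 2(a), and (b) follows.

For (c), train $\hat p'$ on a sample independent of $(S,x,y)$. Then $\hat p'(x)=y$ with probability at least $1-\epsilon$, and we combine this with (a).

Finally, if two runs give opposite predictions, then one of them contradicts $\rho_{D_g}$. So $2\delta\ge1-2\epsilon-1/m$, which is (d). □

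Taking $m=\lfloor2^{cd}\rfloor$ in Corollary 1, and $\varepsilon^*=0$ in Theorem 1, we obtain the following.

COROLLARY 2. *Fix $\epsilon,\delta>0$ with $\epsilon+\delta<1/2$. Consider algorithms that, for every noise-free distribution, are $\delta$-uniformly reliable and predict correctly with probability at least $1-\epsilon$. In the worst case over classes of VC-dimension at most $d$, the total number of examples needed is $2^{\Theta(d)}$ as $d\to\infty$. If the distribution of the instances is known, $O(d^3)$ examples suffice for every class.*

The next two sections prove Theorem 2.

**5. Worlds and moves.** Each distribution will be uniform on a finite set of labeled instances, which we call a world. A move passes from one world to another. It keeps a training set and a test instance, and reverses the label of the test instance.

Let $L=(m+1)^3$ and $q=(m+1)^6$. A *slot* is a triple in $\mathbb Z_q^L\times\{1,\dots,L\}\times\mathbb Z_q$. Number the slots $1,\dots,n$ in any order, and write $(\phi_j,\kappa_j,\nu_j)$ for slot $j$.

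A *configuration* is a pair $(w,y)$ consisting of a *shift* $w\in\mathbb Z_q^L$ and labels $y\in\{-1,+1\}^n$. At shift $w$, we say that slot $j$ *fools* slot $i$ if

$$\phi_j(\kappa_i)+w(\kappa_i)=\nu_i .$$

For $i\neq j$, the *opinion* of $i$ about $j$ is $-y_j$ if $j$ fools $i$, and $y_j$ otherwise.

A set $R$ of slots is *spread* if the vectors $\phi_j$, $j\in R$, differ pairwise in every coordinate. The definition gives the following property.

(1) *At every shift, each slot is fooled by at most one member of a spread set.*

A *move* is a tuple $s=(j_1,\dots,j_m,i,w,w')$ that satisfies three conditions:

- The slots $j_1,\dots,j_m,i$ are distinct and form a spread set $R_s$.
- At shift $w'$, no member of $R_s$ fools another.
- At shift $w$, slot $i$ fools all of $j_1,\dots,j_m$, and no other member of $R_s$ fools another.

Let $y^i$ denote $y$ with its $i$th label reversed. The move exchanges $(w,y)$ with $(w',y^i)$, for every $y$, and fixes all other configurations. It is an involution. Since the label of $i$ is reversed exactly when $i$ starts or stops fooling the others, we have a second property.

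(2) *The move $s$ preserves the opinion of each member of $R_s$ about each other member.*

Let $E$ be the set of moves. Let $F$ be the group generated by $E$ subject only to the relations $s^2=1$. Its Cayley graph is a tree. For a group $\Gamma$ generated by $E$ and a set $A\subseteq E$, write $\Gamma_A$ for the subgroup generated by $A$. We need a finite group that resembles $F$ locally.

THEOREM 3 (Otto [19]; see also [6]). *Let $G_0$ be a finite group generated by a set $E$ of involutions, and let $N\ge2$. There is a finite group $G$, generated by involutions indexed by $E$, that maps onto $G_0$ by a homomorphism respecting the generators and has no coset cycle of length between $2$ and $N$. A coset cycle of length $k$ is a cyclic sequence $(g_i,A_i)_{i\in\mathbb Z_k}$ such that, for every $i$,*

$$g_i^{-1}g_{i+1}\in G_{A_i}\qquad\text{and}\qquad g_iG_{A_{i-1}\cap A_i}\cap g_{i+1}G_{A_i\cap A_{i+1}}=\emptyset .$$

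We take $G_0$ to be the group generated by the moves. To make the generators distinct, we let each move act both on configurations and on its own coordinate of $\mathbb Z_2^E$. The number $N\ge3$ will be chosen in Lemma 6.

Let $\pi:F\to G$ be the natural map. Since $G$ has no coset cycle of length 2,

$$\Gamma_A\cap\Gamma_{A'}=\Gamma_{A\cap A'}\tag{3}$$

holds for $\Gamma=G$. It also holds for $\Gamma=F$.

The following definitions apply to both groups. A *world* is an element $u\in\Gamma$. Its configuration is obtained by letting $u$ act, on the right, on a fixed initial configuration.

Let $A(j)=\{s:j\in R_s\}$. An *instance* is a pair $(j,u\Gamma_{A(j)})$, and it belongs to the worlds in its coset. Each world thus has one instance in each slot, and the worlds $u$ and $us$ share their instances in the slots of $R_s$. We write $y_u(x)$ for the label of $x$ in $u$. Within a world, we apply the words "fools" and "spread" to instances through their slots.

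Two distinct instances $z$ and $x$ are *neighbors* if some world contains both. By (3), any two such worlds are joined by moves that keep both instances. By (2), the opinion of $z$ about $x$ is the same in all these worlds. We denote it by $M(z,x)$.

We take $X$ to be the set of instances of $G$, and $D_g$ to be uniform on the $n$ labeled instances of the world $g$.

LEMMA 1. *There are laws $Q_g$ that satisfy parts* (a) *and* (b) *of Theorem 2.*

PROOF. We compare two experiments. Both draw slots $j_1,\dots,j_m$ independently and uniformly. Call these slots *regular* if $\kappa_{j_1},\dots,\kappa_{j_m}$ are distinct.

In the first experiment, draw a uniform world $g$, and let $w$ be its shift. If the slots are regular, draw $i$ uniformly among the slots that fool all of them at $w$. Otherwise draw $i$ uniformly among all slots. Finally draw a uniform shift $w'$.

Let $Q_g$ be the law, given $g$, of the labeled instances of $g$ in slots $j_1,\dots,j_m$ and $i$. In the regular case we have prescribed $m$ distinct coordinates of $\phi_i$, and the prescribed values are independent and uniform. So $i$ is uniform given $g$, which proves part (a).

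In the second experiment, draw a uniform world $g'$, and let $w'$ be its shift. Draw $i$ uniformly and independently. If the slots are regular, draw $w$ uniformly among the shifts at which $i$ fools all of them. Otherwise draw $w$ uniformly among all shifts. The labeled instances of $g'$ in slots $j_1,\dots,j_m,i$ have law $D_{g'}^{m+1}$.

Call an outcome of either experiment *good* if the slots are regular and $s=(j_1,\dots,j_m,i,w,w')$ is a move. In both experiments, each good outcome has probability

$$|G|^{-1}\,n^{-(m+1)}\,q^{m-L}.$$

The relation $g'=gs$ is a bijection between the good outcomes of the two experiments. Corresponding outcomes have the same training set, the same test instance and opposite test labels. It is therefore enough to show that the second experiment is good with probability at least $1-1/m$.

There are four ways to fail:

- The slots are not regular. This has probability at most $m^2/(2L)$.
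- Two of the $m+1$ vectors $\phi$ agree in some coordinate. This has probability at most $(m+1)^2L/(2q)$.
- One of the drawn slots fools another at $w'$. This has probability at most $(m+1)^2/q$.
- Some $j_k$ fools another drawn slot at $w$. The vector $\phi_{j_k}$ is independent of $w$ and of all the pairs $(\kappa,\nu)$, so this has probability at most $m^2/q$.

The total is at most $1/(m+1)+2/(m+1)^4\le1/m$. □

**6. The hypothesis class.** We must extend the labels of each world $a$ to a hypothesis $h_a$ on all instances, in such a way that the resulting class has small VC-dimension. The extension proceeds outward from $a$. Each new instance is labeled by a vote, and the voters are essentially those earlier instances on which $h_a$ currently looks wrong. This choice of voters keeps errors from accumulating.

Fix a world $a$ in $\Gamma$, where $\Gamma$ is $F$ or $G$. A *chain* is a sequence of instances that starts in $a$, in which consecutive instances are neighbors and the slots strictly decrease. An instance is *reached* if some chain ends at it.

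The instances of $a$ have *level* $n+1$. The level of any other reached instance is the largest slot of a reached neighbor. Thus the level of a reached instance always exceeds its slot.

Let $x$ be reached and not in $a$. Its *elders* are its reached neighbors of larger level. Let $z(x)$ be a reached neighbor whose slot equals the level of $x$, chosen arbitrarily if there are several. Then $z(x)$ is an elder of $x$.

Set $h_a(x)=y_a(x)$ for $x$ in $a$, and $h_a(x)=-1$ if $x$ is not reached. For the remaining instances, in order of decreasing level, set

$$K(x)=\{z(x)\}\cup\{e:\ e\text{ is an elder of }x,\ e\text{ is a neighbor of }z(x),\ h_a(e)\ne M(z(x),e)\}$$

and

$$h_a(x)=\operatorname{sign}\sum_{e\in K(x)}M(e,x),\tag{4}$$

with ties resolved as $+1$. Let $\mathcal H_\Gamma=\{h_a:a\in\Gamma\}$.

Lemmas 2 to 4 concern $\Gamma=F$. We root the Cayley tree at $a$. The worlds that contain a given instance form a subtree, and we say that the instance is *born* in the one closest to $a$. For $u\ne a$, let $R(u)$ be the set of instances that $u$ shares with its parent. This set is spread.

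Let $t(u)$ be the largest slot of a reached instance of $u$, and let $z(u)$ be that instance. Let $K(u)$ consist of $z(u)$ and the other reached instances $e$ of $u$ that have level greater than $t(u)$ and satisfy $h_a(e)\neq M(z(u),e)$. If $u$ has no reached instance, put $t(u)=0$ and $K(u)=\emptyset$. By the definition of a chain, the reached instances of $u$ are exactly those in slots $1,\dots,t(u)$.

LEMMA 2. *Let $u$ have parent $v$, and suppose that $t(u)>0$.*

(a) *We have $z(u)\in R(u)$. Hence $t(u)\le t(v)$, with equality exactly when $z(v)\in R(u)$.*

(b) *A reached instance $x$ born in $u$ has level $t(u)$. Its elders all lie in $R(u)$, and $z(x)=z(u)$ and $K(x)=K(u)$.*

(c) *We have $K(u)\subseteq R(u)$. If $t(u)=t(v)$, then $K(u)=K(v)\cap R(u)$.*

PROOF. The subtrees of the instances in a chain to $z(u)$ have a connected union that contains $a$ and $u$. So one of these instances belongs to both $v$ and $u$. It is reached and its slot is at least $t(u)$, so it is $z(u)$. This proves (a).

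Every world that contains $x$ is $u$ or a descendant of $u$. By (a), its reached instances have slots at most $t(u)$, and only $z(u)$ attains this value. So $x$ has level $t(u)$, and $z(x)=z(u)$.

A neighbor of $x$ outside $R(u)$ is born in $u$ or in a descendant of $u$. If it is reached, its level is at most $t(u)$ by what we have just shown. Hence the elders of $x$ are exactly the reached instances of $u$ of level greater than $t(u)$, and they lie in $R(u)$. This proves (b).

Part (c) follows because reached instances born in $u$ have level $t(u)$, and because $t(u)=t(v)$ implies $z(u)=z(v)$. □

For $u\ne a$, let $W(u)$ be the set of reached $x\in R(u)$ with $h_a(x)\ne y_u(x)$. A member of $K(u)$ other than $z(u)$ either lies in $W(u)$ or fools $z(u)$. By (1),

$$|K(u)|\le|W(u)|+2 .\tag{5}$$

The next lemma is the heart of the proof.

LEMMA 3. *For every $u\ne a$ we have $|W(u)|<500$.*

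PROOF. Suppose not. Let $u$ be a counterexample closest to $a$, and choose $Y\subseteq W(u)$ with $|Y|=500$. Each member of $Y$ is born in a proper ancestor of $u$, and it belongs to every world from there to $u$. By (5) and the choice of $u$, we have $|K(x)|\le501$ for each $x\in Y$ outside $a$.

If $v$ is a proper ancestor of $u$, the members of $Y$ that lie in $v$ are all kept by the next move toward $u$. They therefore form a spread set.

*Step 1. If $x\in Y$ is born in $v$, then all but at most two of the other members $e$ of $Y$ in $v$ satisfy $h_a(e)\ne y_v(e)$.*

By (1), at most one such $e$ fools $x$ in $v$, and at most one fools $x$ in $u$. For any other $e$,

$$y_v(e)=M(x,e)=y_u(e)\ne h_a(e).$$

This proves the claim. Since $h_a$ agrees with $y_a$, it follows that at most three members of $Y$ lie in $a$.

*Step 2. At most 110 members of $Y$ have any given level.*

For level $n+1$ this was just shown. For a smaller level, Lemma 2 shows that the sets $K(x)$ are nested, and that they shrink as the birth of $x$ moves toward $u$. Group the members of this level according to $\lfloor\log_{4/3}|K(x)|\rfloor$. There are at most 22 groups.

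Fix a group. Let $x$ be a member that is born last, and let $v$ be the world where it is born. The whole group lies in $v$, and so does $K(x)$.

Suppose that a member $e$ of the group has $h_a(e)\ne y_v(e)$. By (4), at least half of $K(e)$ has the opinion $-y_v(e)$ about $e$. Since $K(x)\subseteq K(e)$, the number of these voters that lie in $K(x)$ is at least

$$|K(x)|-\tfrac12|K(e)|>\tfrac13|K(x)| .$$

All of these voters are fooled by $e$ in $v$. By (1), there are at most two such members $e$. By Step 1, the group therefore has at most $2+2+1=5$ members. The claim follows.

*Step 3. Some member of $Y$ is labeled correctly in $u$.*

List $Y$ in order of decreasing level. By (1), one of the last five members, say $x$, fools at most 100 members of $Y$ in $u$. This $x$ does not lie in $a$. Let $v$ be the world where it is born.

By Step 2, at least $500-4-110=386$ members of $Y$ have larger level than $x$. They are elders of $x$, so they lie in $R(v)$. By Step 1, at least 384 of them have $h_a(e)\ne y_v(e)$. At most one of those fools $z(v)$ in $v$, so at least 383 belong to $K(x)$.

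At least 283 of these voters are not fooled by $x$ in $u$, and their opinion about $x$ is $y_u(x)$. Since $|K(x)|\le501$, they form a strict majority in (4). Thus $h_a(x)=y_u(x)$, which contradicts $x\in W(u)$. □

LEMMA 4. *The VC-dimension of $\mathcal H_F$ is at most $C\ln m$.*

PROOF. Fix a world $v$ and a set $J$ of slots. The *profile* of $a$ at $(v,J)$ records four things:

- which slots of $J$ are at most $t(v)$;
- whether $t(v)\in J$;
- which instances of $v$ with slots in $J$ belong to $K(v)$;
- the values of $h_a$ on the instances of $v$ with slots in $J$.

We first count the profiles as $a$ varies. The choice $a=v$ gives one profile, and all choices with $t(v)=0$ give one more.

In the remaining cases $1\le|K(v)|\le501$. Define $\psi(j)$ by the vote (4), with voters $K(v)$, in the configuration of $v$. That is, a voter contributes $-y_j$ if slot $j$ fools it, and $y_j$ otherwise. The function $\psi$ depends only on the multiset of pairs $(\kappa,\nu)$ of the voters, so there are at most $(Lq+1)^{501}$ possibilities for it.

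On the reached instances born in $v$, the hypothesis $h_a$ equals $\psi$. On the reached instances of $R(v)$, it differs from $y_v$ in at most 499 places. By (1), at most two members of $R(v)$ fool half or more of $K(v)$, so $\psi$ differs from $y_v$ in at most two places on $R(v)$. Hence $h_a$ differs from $\psi$ in at most 501 of the slots up to $t(v)$, and it equals $-1$ in the later slots. The number of profiles is thus at most

$$P(|J|)=2+2(|J|+1)^{1003}(Lq+1)^{501}.$$

Next, suppose that $u$ is a child of $v$ and that $J$ contains the slots of $R(u)$. We claim that the profile at $(v,J)$ determines $h_a$ on $u$ and on all descendants of $u$.

The profile determines the values of $h_a$ on $R(u)$, and by Lemma 2(a) it determines $t(u)$. If $t(u)=t(v)>0$, it determines $K(u)$ by Lemma 2(c). If $0<t(u)<t(v)$, then every reached member of $R(u)$ has level at least $t(v)>t(u)$, so $K(u)$ can be computed from the values on $R(u)$. Now $t(u)$ and $K(u)$ determine the values on the instances born in $u$. We have obtained the profile at $u$ for the set of all slots, and the claim follows by induction.

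Finally, take $k$ instances and choose a world containing each. Let $T$ be the smallest subtree that contains the chosen worlds. Mark these worlds and the vertices of degree at least three in $T$. There are at most $2k$ marked vertices, and they cut $T$ into at most $2k$ paths. Given $a$, let $v$ be the vertex of $T$ closest to $a$.

Suppose that $v$ is marked. Let $J$ consist of the slots of the $k$ instances and the slots kept by the edges of $T$ at $v$. Then $|J|\le k(m+2)$, and the profile at $(v,J)$ determines $h_a$ on the $k$ instances.

Suppose instead that $v$ is interior to one of the paths. The two end edges of that path point away from $a$, and all chosen worlds lie beyond them. So two profiles, each on $m+1$ slots and at places that depend only on the path, determine $h_a$ on the $k$ instances.

The number of labelings of the $k$ instances is therefore at most

$$2kP(k(m+2))+2kP(m+1)^2\le(km)^{C}.$$

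This can reach $2^k$ only if $k=O(\ln m)$. □

To pass from the tree to the finite group, we use the following lemma.

LEMMA 5. *Let $C_i=g_iG_{A_i}$, for $i=1,\dots,k$, be cosets in $G$, where $k\le N$. There are cosets $\tilde C_i=u_iF_{A_i}$ in $F$ with $\pi(\tilde C_i)=C_i$, such that $\tilde C_i$ meets $\tilde C_j$ exactly when $C_i$ meets $C_j$.*

Its proof is in the Appendix. A world is a coset with $A=\emptyset$, so the lemma lifts worlds and instances together. The lift preserves slots, membership in worlds, labels, the neighbor relation and opinions.

LEMMA 6. *If $N$ is large enough in terms of $m$, then the VC-dimension of $\mathcal H_G$ is at most that of $\mathcal H_F$.*

PROOF. Fix a world $a$ of $G$. If $x$ is reached and not in $a$, a *certificate* for $x$ is a chain that ends with $z(x),x$. It has at most $n$ members. Other instances need no certificate.

Suppose that we lift a family containing $a$, $x$ and a certificate for $x$. The certificate lifts to a chain, and $\pi$ maps every chain to a chain. So $\tilde x$ is reached from $\tilde a$ exactly when $x$ is reached from $a$, and the two have the same level.

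It follows that, for $N\ge3n+1$, distinct elders of $x$ have distinct slots. To see this, lift $a$, $x$, two elders and their certificates. We obtain two distinct elders of $\tilde x$. By Lemma 2(b) they lie in one world, so their slots differ. In particular, $x$ has at most $n$ elders and $z(x)$ is unique.

Let $k$ exceed the VC-dimension of $\mathcal H_F$ by one. Suppose that $k$ instances of $G$ are shattered by $2^k$ hypotheses $h_a$. For each of these worlds $a$, collect the $k$ instances, their elders, the elders of those, and so on. Levels increase at every step, so the size of this collection is bounded in terms of $k$ and $n$. Add the certificates and the worlds $a$. The size of the whole family is bounded in terms of $m$ alone. We take $N$ to be at least this bound, and lift the family by Lemma 5.

Fix one of the worlds $a$, and let $x$ be a reached instance outside $a$ that was collected for it. The lifts of the elders of $x$ are elders of $\tilde x$.

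Conversely, let $e'$ be any elder of $\tilde x$ in $F$. Projection cannot decrease a level, so $e=\pi(e')$ is an elder of $x$. Then $e'$ and $\tilde e$ are elders of $\tilde x$ in the same slot, and Lemma 2(b) gives $e'=\tilde e$.

The lift thus matches the elders of $x$ with those of $\tilde x$, and it matches $z(x)$ with $z(\tilde x)$. By induction on decreasing level, it matches $K(x)$ with $K(\tilde x)$, and $h_{\tilde a}(\tilde x)=h_a(x)$. This equality also holds for instances in $a$ and for instances that are not reached. So the $k$ lifted instances are shattered by $\mathcal H_F$, a contradiction. □

PROOF OF THEOREM 2. Choose $N$ as in Lemma 6, and let $\mathcal H=\mathcal H_G$. The hypothesis $h_g$ makes no error on $D_g$. Lemmas 4 and 6 bound the VC-dimension, and Lemma 1 supplies the laws $Q_g$. □

**7. Discussion.** Theorems 1 and 2 separate two senses in which averaging can be stable. At a fixed instance, stability has polynomial cost for every VC class, even when the prior is estimated from data. At all instances at once, it has polynomial cost when the distribution of the instances is known, and it can have exponential cost when it is not. The extra expense lies in learning the prior, since the number of labels in Theorem 1 is the same in all three cases.

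The law $Q_g$ can be read in either order. An adversary may see an honest training set and then choose a test example, whose overall distribution is exactly $D_g$. Or the adversary may see an honest test example and then supply a correctly labeled training set, whose overall distribution is exactly $D_g^m$. By Theorem 2(b), when $g$ is uniform, no confidence score computed from the training set and the test instance can tell either attack from ordinary use with advantage greater than $1/m$. This includes log ratios, bagged votes and the Bayesian posterior for the true prior on $g$.

The lower bound is a worst-case statement about a specially constructed class. For classes whose dual dimension is polynomial in $d$, such as linear classifiers, Theorem 1 gives uniform reliability at polynomial cost.

**8. Future research.** The constant in our exponent is very small, while the upper bound is $2^d$ times a polynomial in $d$. We do not know whether the true worst case is $2^{(1-o(1))d}$.

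Our domain is also enormous, because of Theorem 3. It would be useful to find a small explicit example, and to identify the property of a class that determines its cost of uniform reliability.

Finally, we have counted only examples. The question in [11] of computing an averaged classifier efficiently is not addressed here.

## APPENDIX: PROOF OF LEMMA 5

By (3), a nonempty intersection of cosets of $G_A$ and $G_{A'}$ is a coset of $G_{A\cap A'}$.

Consider a cyclic sequence of between 3 and $N$ cosets, of subgroups $G_{A_i}$, in which consecutive cosets meet. Choose $g_i$ in the intersection of cosets $i-1$ and $i$. The sequence $(g_i,A_i)$ is not a coset cycle. Hence some three consecutive cosets have a common element.

This has two consequences. First, three cosets that meet pairwise have a common element. By induction, replacing two cosets by their intersection, the same holds for any finite number of cosets.

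Second, the intersection graph of $C_1,\dots,C_k$ has no induced cycle of length four or more. The vertices of such a graph can be ordered so that the earlier neighbors of each vertex are pairwise adjacent [9]. Assume that the cosets are listed in this order.

We choose the lifts one at a time. We maintain the condition that the lifts of any pairwise intersecting subfamily have a common element. Let $I$ be the set of $i<j$ for which $C_i$ meets $C_j$. If $I$ is empty, take any lift of $C_j$.

Otherwise the lifts $\tilde C_i$, $i\in I$, have a common element $u$. They all contain $uF_A$, where $A=\bigcap_{i\in I}A_i$. By (3),

$$\pi(uF_A)=\pi(u)G_A=\bigcap_{i\in I}C_i .$$

By the first consequence above, this set meets $C_j$. Choose $u_j\in uF_A$ with $\pi(u_j)\in C_j$, and set $\tilde C_j=u_jF_{A_j}$. The element $u_j$ lies in $\tilde C_j$ and in every $\tilde C_i$ with $i\in I$, so the condition is maintained.

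Thus cosets that meet have lifts that meet. Conversely, if two lifts meet, then so do their images under $\pi$. □
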